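\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mtheorem}{Meta-Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Wiener-Space Cubature Bounds for Neural SDEs\\ without H\"ormander's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
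Training a neural stochastic differential equation (SDE) requires the expectation of a loss
functional on path-space. Wiener-space cubature replaces this expectation by a weighted sum over
ODE solutions. For $L^1$-Lipschitz losses, Snow and Krishnamurthy state the error bound
$O(k^{-\gamma/2})$ for $k$ time steps graded with exponent $\gamma$, under a uniform H\"ormander
condition. We determine the exact order. For smooth bounded vector fields, every cubature formula
of degree $m\ge3$ and every partition with steps $s_j$, the error is $O(\sum_j s_j^{3/2})$. No
bracket condition is needed, and a matching lower bound holds when the norm of the diffusion
matrix is bounded away from zero. This improves the stated rate for $\gamma<1$ and disproves it for
$\gamma>1$. The upper bound comes from a coupling estimate which also gives the full rate
$O(k^{-(m-1)/2})$ for Lipschitz losses of finitely many observations. In particular, it removes
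the UFG condition from the Kusuoka--Lyons--Victoir convergence rate for cubature. Finally, for a
model with $p$ parameters and a loss of smoothness $r$, a loss-adapted recombination to $n$ paths
has error $O(n^{-1/2-r/p})$ uniformly in the parameters. This exponent is optimal, and it exceeds
$1$ when $r>p/2$.
\end{abstract}

\noindent\textbf{Keywords:} neural stochastic differential equations, Wiener-space cubature,
Wasserstein distance, degenerate diffusions, recombination

\section{Introduction}

Neural SDEs are generative models for time series whose drift and diffusion are neural networks
\cite{Kidger,Li}. They are fitted by minimizing the expectation of a loss that depends on the
whole trajectory. Snow and Krishnamurthy \cite{SK} proposed to compute this expectation by
cubature on Wiener space \cite{LV}, which replaces Brownian motion by finitely many weighted
deterministic paths. This paper determines the accuracy of that approximation.

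The classical theory concerns a function of the terminal state. For Lipschitz functions, a formula
of degree $m$ on $k$ suitably graded steps has error $O(k^{-(m-1)/2})$ \cite{Kus04,LV}. The proofs
use derivative bounds for the diffusion semigroup, and so assume Kusuoka's UFG condition on the Lie
brackets of the vector fields \cite{Kus03}. A further condition on the drift, noticed in
\cite{CG}, was removed in \cite{CaL}, where UFG is still assumed.

For functionals of the whole path, Bayer and Friz \cite{BF} prove convergence without a rate, and
Koepernik, Coxon and Foster \cite{KCF} prove weak convergence for their recent formulae. Rates are
known for related discrete approximations in the supremum norm: $k^{-1/2}\log k$ for Brownian
motion itself \cite{KMT}, and $k^{-1/4+\eps}$ for random-bit approximations of scalar diffusions
\cite{AKU}. For cubature, \cite{SK} states two bounds for $L^1$-Lipschitz losses under a uniform
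H\"ormander condition. The first is
\begin{equation}\label{eq:SK}
\text{error}=O(k^{-\gamma/2})\quad\text{on the mesh}\quad
t_j=T\bigl(1-(1-j/k)^\gamma\bigr),\qquad 0<\gamma<m-1 .
\end{equation}
The second is an error $O(n^{-1})$ after recombination to $n$ paths. As Section~\ref{sec:lower}
explains, the proof of \eqref{eq:SK} has a gap, and both bounds fail in the stated generality.
We use neither.

\emph{Contribution -- Sharp Cubature Bounds without Bracket Conditions}: We prove a single estimate
that covers path functionals and terminal functions, for every partition and for arbitrarily
degenerate smooth vector fields. For the losses of \cite{SK} it gives the exact order of the
error. For terminal functions it gives the classical rate without UFG. To our knowledge both
consequences are new.

\subsection{Neural SDE}

Let $B=(B^1,\dots,B^d)$ be a standard Brownian motion and put $B^0_t=t$. We write the model in
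Stratonovich form,
\begin{equation}\label{eq:sde}
dX^\theta_t=\sum_{i=0}^d V_i^\theta(X^\theta_t)\circ dB^i_t,\qquad
X_0^\theta=x_0^\theta\in\R^{d_x},\qquad t\in[0,T],
\end{equation}
with parameter $\theta\in\Theta\subset\R^p$. An It\^o equation with coefficients $\mu,\sigma$
corresponds to $V_i=\sigma_i$ and $V_0=\mu-\frac12\sum_i(D\sigma_i)\sigma_i$. Time dependence is
included by making $t$ a state coordinate. In \cite{SK} the SDE and the ODEs share a random initial
point. We hold that point fixed. The constant in Theorem~\ref{thm:main} does not depend on it, so
the bound can be averaged over it.

\subsection{Learning Framework}

\subsubsection{Loss Functional}

Let $\CX=C([0,T];\R^{d_x})$. The data determine a functional $\CL:\CX\to\R$, and training
minimizes $\E\CL(X^\theta)$ over $\Theta$. Cubature substitutes the objective
$\sum_z\lambda_z\CL(\phi_z^\theta)$, where $\phi_z^\theta$ solves an ODE driven by a path
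$\omega_z$. The paths $\omega_z$ and the convex weights $\lambda_z$ must not depend on $\theta$,
so that they can be computed before training.

\subsubsection{Main Results: Optimal Rates for Wiener Space Cubature}

\begin{mtheorem}[Error in the Number of Steps]
For smooth bounded vector fields and a cubature formula of degree $m\ge3$ on steps
$s_1,\dots,s_k$, the error is
\begin{enumerate}
\item $O(\sum_j s_j^{3/2})$ for $L^1$-Lipschitz losses, and this order is exact;
\item $O(k^{-(m-1)/2})$ on a suitable mesh, for Lipschitz losses that depend on the path at a fixed
finite set of times.
\end{enumerate}
\end{mtheorem}

For example, \cite{SK} uses $\gamma=0.6$ in its experiments. There \eqref{eq:SK} reads
$O(k^{-0.3})$, while the true order is $k^{-1/2}$.

\begin{mtheorem}[Error in the Number of Paths]
For a smoothly parametrized model and a loss of smoothness $r\ge1$, there are $n$ cubature paths
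and convex weights, depending on the model and the loss but not on $\theta$, with error
$O(n^{-1/2-r/p})$ uniformly on $\Theta$. The exponent is optimal.
\end{mtheorem}

\textbf{Remarks.}
\begin{enumerate}
\item \emph{Method.} We exchange one Brownian step at a time for a cubature step. We never
differentiate the diffusion semigroup. Instead we split the effect of an exchange over dyadic time
scales. At each scale it is a small, possibly rough, function of the truncated signature of the
driving path. The Brownian signature has a smooth density whatever the vector fields are, and
this supplies the smoothing.
\item \emph{Earlier ideas.} Stepwise exchange is Lindeberg's method, as used in \cite{LV}. Lifting
to a free nilpotent group goes back to \cite{RS}, and nondegeneracy of Brownian iterated integrals
underlies \cite{Kus03}. Dyadic couplings appear in \cite{KMT} and, for SDEs, in \cite{Davie}.
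Balancing an approximation error against smoothing is a known way to prove existence of densities
\cite{BC,DR}. Our recombination uses the standard passage from discrepancy to small weighted
samples \cite{KL,Mat}.
\end{enumerate}

\emph{Organization}: Section~\ref{sec:cub} states the main estimate, its consequences and the
lower bound. Section~\ref{sec:rec} treats recombination. The proofs are collected in the appendix.

\section{Neural SDE Wiener Space Cubature}\label{sec:cub}

This section fixes the cubature construction and states the main result, Theorem~\ref{thm:main}.

\subsection{Wiener Space Cubature Formulation}

The weight of a word $\alpha=(i_1,\dots,i_\ell)$ over $\{0,\dots,d\}$ is
$\|\alpha\|=\ell+\#\{j:i_j=0\}$. For a path $\eta:[0,\tau]\to\R^{d+1}$ put
\[
S^\alpha(\eta)=\int_{0<u_1<\dots<u_\ell<\tau}d\eta^{i_1}_{u_1}\cdots d\eta^{i_\ell}_{u_\ell},
\]
with Stratonovich integrals in the Brownian case.

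\begin{definition}[Cubature Formula \cite{LV}]\label{def:cub}
A cubature formula of degree $m$ consists of continuous paths of bounded variation
$\omega_1,\dots,\omega_q:[0,1]\to\R^{d+1}$, with $\omega_l(0)=0$ and $\omega_l^0(t)=t$, and
positive weights $\lambda_l$ summing to one, such that
\[
\sum_{l=1}^q\lambda_lS^\alpha(\omega_l)=\E S^\alpha(B|_{[0,1]})\qquad\text{whenever }\|\alpha\|\le m .
\]
\end{definition}

Such formulae exist for every $m$ and $d$ \cite[Theorem 2.4]{LV}. We fix one, of degree $m\ge3$.

\subsection{Wiener Space Cubature for Nonlinear Loss Functionals}

\subsubsection{Preliminaries: Assumptions}

\begin{description}
\item[A1] The fields $V_0^\theta,\dots,V_d^\theta$ are of class $C^{m+3}$. They and their
derivatives up to that order are bounded by a constant $M$, uniformly in $\theta$.
\item[A2] There is a finite Borel measure $\nu$ on $[0,T]$ such that
\[
|\CL(x)-\CL(y)|\le\int|x_t-y_t|\,\nu(dt),\qquad x,y\in\CX .
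\]
\end{description}

\emph{Discussion of Assumptions}: The choice $\nu=b\,dt$ is the Lipschitz assumption of \cite{SK}.
Atomic measures allow data observed at discrete times, and $\nu=\delta_T$ is the setting of
\cite{LV}. The boundedness assumption in \cite{SK} lists only first derivatives, but the argument
there also uses higher ones, through the stochastic Taylor expansion and the semigroup bounds.
Feed-forward $\tanh$ networks with weights in a compact set satisfy A1. We assume no ellipticity,
H\"ormander or UFG condition.

\subsubsection{Cubature Path Construction and Error}

Take any partition $0=t_0<\dots<t_k=T$, with $s_j=t_j-t_{j-1}$ and $h=\max_js_j$. For
$z\in\{1,\dots,q\}^k$ put $\lambda_z=\prod_j\lambda_{z_j}$. Define $\omega_z$ by $\omega_z(0)=0$,
$\omega_z^0(t)=t$ and
\[
\omega_z^i(t)-\omega_z^i(t_{j-1})=\sqrt{s_j}\,\omega^i_{z_j}\bigl((t-t_{j-1})/s_j\bigr),
\qquad t\in[t_{j-1},t_j],\quad i\ge1 .
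\]
Let $\phi_z^\theta$ solve $d\phi=\sum_{i=0}^dV_i^\theta(\phi)\,d\omega_z^i$ from $x_0^\theta$. Let
$\phi^\theta$ be the random path equal to $\phi_z^\theta$ with probability $\lambda_z$. The cubature
approximation is
\[
\Phi^\theta_\CL=\sum_z\lambda_z\CL(\phi_z^\theta)=\E\CL(\phi^\theta).
\]
Its error is governed by the function
\begin{equation}\label{eq:kappa}
\kappa(t)=\sum_{j:\,t_{j-1}<t}\sqrt{s_j}\,\min\Bigl\{1,\frac{s_j}{t-t_{j-1}}\Bigr\}^{m/2}.
\end{equation}

\begin{theorem}[Cubature Error without Bracket Conditions]\label{thm:main}
Assume A1. There is a constant $C$, depending only on $M,T,d,d_x,m$ and the cubature formula, such
that for every partition, every $\theta$ and every loss satisfying A2,
\begin{equation}\label{eq:main}
\bigl|\E\CL(X^\theta)-\Phi^\theta_\CL\bigr|\le C\int\kappa(t)\,\nu(dt).
\end{equation}
Moreover, $X^\theta$ and $\phi^\theta$ can be defined on one probability space so that
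$\E|X^\theta_t-\phi^\theta_t|\le C\kappa(t)$ for all $t\in[0,T]$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

\begin{corollary}[Explicit Rates]\label{cor:rates}
Assume A1 and A2, and let $\mathrm{err}=\sup_\theta|\E\CL(X^\theta)-\Phi_\CL^\theta|$. Constants
for graded meshes may also depend on $\gamma$.
\begin{enumerate}
\item[(a)] If $\nu=b\,dt$, then $\mathrm{err}\le Cb\sum_js_j^{3/2}$. On the mesh in \eqref{eq:SK},
with any $\gamma>0$ and $k\ge2$,
\[
\sum_js_j^{3/2}\asymp
\begin{cases}
k^{-3\gamma/2},&\gamma<1/3,\\
k^{-1/2}\log k,&\gamma=1/3,\\
k^{-1/2},&\gamma>1/3.
\end{cases}
\]
\item[(b)] For every $\nu$, $\mathrm{err}\le C\,\nu([0,T])\sqrt h$.
\item[(c)] Let $\nu$ be supported on times $0=u_0<\dots<u_J=T$ with largest gap $\Delta$. Place on
each $[u_{l-1},u_l]$ a rescaled copy of the mesh in \eqref{eq:SK} with $k_0\ge2$ steps and any
$\gamma>0$. Then
\[
\mathrm{err}\le C\,\nu([0,T])\sqrt\Delta\;\eps_\gamma(k_0),\qquad
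\eps_\gamma(k_0)=
\begin{cases}
k_0^{-\gamma/2},&\gamma<m-1,\\
k_0^{-(m-1)/2}\log k_0,&\gamma=m-1,\\
k_0^{-(m-1)/2},&\gamma>m-1,
\end{cases}
\]
and $C$ does not depend on the observation times or on their number.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:rates}.\end{proof}

Part (a) is strictly stronger than \eqref{eq:SK} for every $\gamma<1$, and proves \eqref{eq:SK} for
$\gamma=1$. Part (c) shows that high order survives for losses that couple several observation
times nonlinearly. Its case $J=1$ is the Kusuoka--Lyons--Victoir rate, now without UFG.

\subsubsection{Sharpness}\label{sec:lower}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Assume A1, fix $\theta$, and suppose that $\inf_x\sum_{i=1}^d|V_i^\theta(x)|^2>0$. There are
$c,h_0>0$ such that for every partition with $h\le h_0$, some loss satisfying A2 with $\nu=dt$ has
\[
\E\CL(X^\theta)-\Phi_\CL^\theta\ \ge\ c\sum_js_j^{3/2}\ \ge\ c\,T^{3/2}k^{-1/2}.
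\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

\emph{Remark. The first bound of \cite{SK}.} Brownian motion satisfies the assumptions of
\cite{SK}, and the constant stated there for \eqref{eq:SK} depends on the loss only through its
Lipschitz constant. Theorem~\ref{thm:lower} therefore disproves \eqref{eq:SK} for $\gamma>1$.
The gap is in Part 2 of that proof, which multiplies optimal couplings of the one-time marginals.
The result couples the products of the marginals, not the joint laws.

\emph{Remark. The second bound of \cite{SK}.} For Brownian motion and any $n\ge2$ paths $x_z$, one
has $\E\min_z\|B-x_z\|_{L^1}\ge c(\log n)^{-1/2}$ \cite[Section 5]{DMR}. The $L^1$-distance to
$\{0,x_1,\dots,x_n\}$ is a $1$-Lipschitz loss on which every rule with nodes $x_z$ returns zero. So
a rule chosen independently of the loss, as in \cite{SK}, has worst-case error at least
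$c'(\log n)^{-1/2}$. By the uniform boundedness principle, any sequence of such rules also fails
to be $O(n^{-1})$ for some single Lipschitz loss. The order $(\log n)^{-1/2}$ is known to be attained
by quantizers and by independent samples \cite{HY,LP}. Corollary~\ref{cor:rates}(a), with equal
steps and $n=q^k$, shows that cubature attains it too, with deterministic driving paths and weights
that do not depend on the model.

\section{Loss-Adapted Recombination for Neural SDE Cubature}\label{sec:rec}

By the last remark, a polynomial rate in $n$ for Lipschitz losses requires weights that depend on
the loss. In training the loss is fixed and only $\theta$ varies, so this is admissible. This
section finds the best rate that is then possible. Take $\Theta=[0,1]^p$ and an integer $r\ge1$.

\begin{description}
\item[B1] The point $x_0^\theta$ is smooth in $\theta$. The fields $V_i^\theta(x)$ are smooth in
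$(\theta,x)$, and each partial derivative grows at most polynomially in $x$, uniformly in $\theta$.
\item[B2] The loss is $r-1$ times Fr\'echet differentiable on $(\CX,\|\cdot\|_\infty)$, and
$\CL,D\CL,\dots,D^{r-1}\CL$ are Lipschitz.
\end{description}
Feed-forward $\tanh$ networks satisfy B1. For $r=1$, B2 follows from A2.

\subsection{Pre-Processing Recombination Algorithm}

Litterer and Lyons \cite{LL} remove particles while preserving local polynomial moments in the
state variable. We localize in the parameter instead. Coarse scales are preserved exactly, and fine
scales are balanced by a partial colouring.

\begin{definition}[Parameter Localization]
For $f\in C^{r-1}(\Theta)$, let $[f]_r$ be the largest Lipschitz constant of a partial derivative
of order $r-1$. On each open dyadic cube of side $2^{-\ell}$, let $\Pi_\ell f$ be the Taylor
polynomial of $f$ of degree $r-1$ at the centre. Fix $D=\binom{p+r-1}{p}$ points of $(0,1)^p$ whose
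values determine a polynomial of degree at most $r-1$. Let $\CN_\ell$ consist of their
$D2^{\ell p}$ rescaled copies in these cubes.
\end{definition}

\begin{lemma}[{Lovett and Meka \cite[Theorem 4]{LM}}]\label{lem:LM}
Let $I$ be a finite set. Take finitely many vectors $v_j\in\R^I$ and thresholds $c_j\ge0$ with
$\sum_j\exp(-c_j^2/16)\le|I|/16$. For every small $\delta>0$ there is $x\in[-1,1]^I$ such that
$|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and $|x_z|\ge1-\delta$ for at least half of
the indices $z$.
\end{lemma}

By compactness of $[-1,1]^I$, the lemma also holds with $\delta=0$ and countably many vectors.

\begin{algo}[Loss-Adapted Recombination]\label{alg}
The input consists of the weights $\lambda_z$, the functions $f_z(\theta)=\CL(\phi_z^\theta)$, and a
budget $n\ge128D$. While the number $\hat n$ of nonzero weights exceeds $n$, repeat the following.
\begin{enumerate}
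\item Among the indices of nonzero weight, let $I$ be the $\lceil\hat n/2\rceil$ with the smallest
$\lambda_z[f_z]_r$. Let $\ell_0$ be the largest integer with $64D2^{\ell_0p}\le|I|$.
\item Apply Lemma~\ref{lem:LM} with $\delta=0$. Use threshold $0$ for the vectors
\[
(\lambda_z)_{z\in I},\qquad(\lambda_z[f_z]_r)_{z\in I},\qquad
(\lambda_z\Pi_{\ell_0}f_z(\theta))_{z\in I}\quad(\theta\in\CN_{\ell_0}),
\]
and threshold $4\sqrt{(p+1)(\ell-\ell_0)}$ for the vectors
\[
\bigl(\lambda_z(\Pi_\ell-\Pi_{\ell-1})f_z(\theta)\bigr)_{z\in I}\qquad
(\ell>\ell_0,\ \theta\in\CN_\ell).
\]
\item Replace $x$ by $-x$ if necessary, so that at least $|I|/4$ coordinates equal $-1$. Replace
$\lambda_z$ by $(1+x_z)\lambda_z$ for $z\in I$.
\end{enumerate}
Return the final weights $\tilde\lambda_z$.
\end{algo}

\subsection{Complexity Guarantees: Recombined Cubature}

\begin{theorem}[Optimal Recombined Cubature Error]\label{thm:rec}
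\leavevmode
\begin{enumerate}
\item[(a)] Assume A1, A2, B1 and B2. Let $n\ge128D$ and use $k\ge n^{1+2r/p}$ equal steps.
Algorithm~\ref{alg} returns convex weights, at most $n$ of them nonzero, with
\[
\sup_{\theta\in\Theta}\Bigl|\E\CL(X^\theta)-\sum_z\tilde\lambda_z\CL(\phi_z^\theta)\Bigr|
\le Cn^{-1/2-r/p},
\]
where $C$ does not depend on $n$ or $k$.
\item[(b)] Consider the model $X_t^\theta=(\theta,B_t)$ with $d=p$, which satisfies A1 and B1. There
is $c=c(p,r,T)>0$ with the following property. For every $n$ there is a loss, satisfying A2 with
$\nu=dt$ and B2 with Lipschitz constants at most $1$, for which any $n$ driving paths with any convex
weights have error at least $cn^{-1/2-r/p}$ at some $\theta\in\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:rec}.\end{proof}

\subsubsection{Bound Discussion}

The bound is uniform in $\theta$, so it also bounds the difference between the minima of the true
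and recombined objectives. It improves on $n^{-1/2}$ for every Lipschitz loss, and on $n^{-1}$ when
$r>p/2$. If B2 holds for all $r$, any prescribed power of $n$ is attainable. By part (b), no
guarantee $O(n^{-1})$ holds over the class when $r<p/2$.

Theorem~\ref{thm:rec} counts ODE solves per evaluation of the objective, after pre-processing. The
pre-processing starts from $q^k$ paths and uses the loss throughout $\Theta$, and the constants
depend on $p$. We do not claim that it is practical for large networks.

\section{Conclusions}

For $L^1$-Lipschitz losses, the worst-case cubature error has order $\sum_js_j^{3/2}$, and degree
three already attains it. Higher degree gives higher order for discretely observed losses. Neither
upper bound needs a condition on Lie brackets. With weights adapted to the loss, the optimal error
for $n$ parameter-independent paths is $n^{-1/2-r/p}$. We leave open the sharp cubature rate for
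losses that are Lipschitz only in the supremum norm, and an efficient form of the recombination.

\appendix
\section{Appendix}

The letters $C$ and $P$ denote constants and exponents that may change from line to line. They never
depend on the partition. We omit $\theta$ until Appendix~\ref{pf:rec}.

\subsection{Signature Estimates}

Put $N=m+1$. Let $\mathbb T$ be the algebra of noncommutative polynomials in
$\be_0,\dots,\be_d$, with all words of weight greater than $N$ set to zero. Write $g^\alpha$ for the
coordinates of $g\in\mathbb T$ and $|g|$ for their Euclidean norm. The dilation $\delta_\eps$
multiplies $g^\alpha$ by $\eps^{\|\alpha\|}$ and respects products.

Let $\fg\subset\mathbb T$ be the Lie algebra generated by the $\be_i$, and let $G=\exp\fg$. Note that
$|g|\ge1$ on $G$. Let $\fh\subset\fg$ consist of the elements with no $\be_0$ term. It is the ideal
generated by $\be_1,\dots,\be_d$.

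We use three standard facts \cite{FV}. The truncated signature
$S(\eta)=(S^\alpha(\eta))_{\|\alpha\|\le N}$ lies in $G$. Concatenation of paths multiplies
signatures (Chen's identity). A product $S^\alpha S^\beta$ is a fixed sum of iterated integrals of
weight $\|\alpha\|+\|\beta\|$ (the shuffle identity).

Let $\Gamma_\tau=S(B|_{[0,\tau]})$, which has the law of $\delta_{\sqrt\tau}\Gamma_1$. Let $\Xi_1$
equal $S(\omega_l)$ with probability $\lambda_l$, and put $\Xi_s=\delta_{\sqrt s}\Xi_1$. Both
$\Gamma_1$ and $\Xi_1$ have moments of all orders. We write $\Gamma',\Gamma''$ for copies of
$\Gamma$ independent of everything else.

\begin{lemma}[Density of the Brownian Signature]\label{lem:dens}
The random vector $Y=\log(\exp(-\be_0)\Gamma_1)$ has a Schwartz density on $\fh$.
\end{lemma}

\begin{proof}
This is a standard consequence of two results.
\begin{enumerate}
\item[(i)] Let the vector fields of an SDE be smooth with derivatives of polynomial growth, and
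satisfy the parabolic H\"ormander condition. Suppose that the solution, all derivatives of its
flow, and the inverse Jacobian have suprema over bounded time intervals with all moments. Then the
inverse Malliavin matrix at time $1$ has all moments
\cite[Assumption 4.2, Lemma 4.7, Theorem 4.8]{Hairer}.
\item[(ii)] A Malliavin-smooth random vector whose inverse Malliavin matrix has all moments has a
Schwartz density \cite[Proposition 2.1.5]{Nualart}.
\end{enumerate}
The process $y_t=\exp(-t\be_0)\Gamma_t$ takes values in $\exp\fh$ and solves
\[
dy=A(y)\,dt+\sum_{i=1}^dA_{\be_i}(y)\circ dB^i,\qquad A(y)=y\be_0-\be_0y,\quad A_v(y)=yv .
\]
Direct computation gives $[A_v,A_w]=A_{[v,w]}$ and $[A_v,A]=A_{[v,\be_0]}$. Since
$\be_1,\dots,\be_d$ generate $\fh$ as an ideal, the diffusion fields and their iterated brackets
with all the fields span the tangent space $y\fh$. This is the parabolic H\"ormander condition.

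In the coordinate $\log y\in\fh$ the fields are polynomial. The flow
$y\mapsto\exp(-t\be_0)\,y\,\Gamma_t$ and its inverse are polynomial too, with coefficients
polynomial in $(t,\Gamma_t)$. Hence (i) applies. Finally, $Y$ lies in a finite sum of Wiener
chaoses, so (ii) applies.
\end{proof}

\begin{lemma}[Smoothing of One Cubature Step]\label{lem:smooth}
For every $P_0\ge0$ there is $C$ such that the following holds. If $0<s\le\tau$ and
$\psi:G\to\R$ is measurable with $|\psi(\delta_{\sqrt\tau}g)|\le|g|^{P_0}$, then
\[
\bigl|\E\psi(\Xi_s\Gamma'_{\tau-s})-\E\psi(\Gamma_\tau)\bigr|\le C(s/\tau)^{(m+1)/2}.
\]
\end{lemma}

\begin{proof}
By dilation we may take $\tau=1$. Both expectations are then bounded by a constant, which settles
the case $s\ge1/2$. Let $s<1/2$ and define the $\fh$-valued vectors
\[
\xi=\log(\Xi_1\exp(-\be_0)),\qquad \zeta=\log(\Gamma_1\exp(-\be_0)),\qquad
Y_s=\exp(\be_0)\,(\delta_{\sqrt{1-s}}Y)\,\exp(-\be_0).
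\]
Then $\Xi_s=\exp(\delta_{\sqrt s}\xi)\exp(s\be_0)$, and $\exp(s\be_0)\Gamma'_{1-s}$ has the law of
$\exp(Y_s)\exp(\be_0)$. For $u\in\fh$ set $U(u)=\E\psi(\exp(u)\exp(Y_s)\exp(\be_0))$. Since
$\Gamma_1$ has the law of $\Gamma_s\Gamma'_{1-s}$, the difference to be bounded is
\begin{equation}\label{eq:U}
\E U(\delta_{\sqrt s}\xi)-\E U(\delta_{\sqrt s}\zeta).
\end{equation}

The linear maps $Y\mapsto Y_s$, $0\le s\le1/2$, form a compact set of invertible maps of $\fh$. By
Lemma~\ref{lem:dens}, the densities $p_s$ of $Y_s$ are bounded in every Schwartz seminorm. The group
law $u*y=\log(\exp u\exp y)$ is polynomial, and $y\mapsto u*y$ preserves Lebesgue measure because
$\fh$ is nilpotent. Thus
\[
U(u)=\int_\fh\psi(\exp(y)\exp(\be_0))\,p_s((-u)*y)\,dy .
\]
Differentiate under the integral and then substitute $y=u*y'$. The integrand is bounded by a
polynomial in $|u|$ and $|y'|$ times derivatives of $p_s$ at $y'$. So $U$ is smooth, and its
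derivatives up to order $m+1$ are bounded by $C(1+|u|)^P$, uniformly in $s$ and $\psi$.

Keep $s$, and hence $U$, fixed. Taylor's formula in $\eps\in[0,1]$ gives
\begin{equation}\label{eq:Q}
\Bigl|U(\delta_\eps u)-\sum_{l=0}^m\eps^lQ_l(u)\Bigr|\le C\eps^{m+1}(1+|u|)^P,\qquad
Q_l(u)=\frac1{l!}\,\partial_\eps^lU(\delta_\eps u)\big|_{\eps=0}.
\end{equation}
Each $Q_l$ is a polynomial with $Q_l(\delta_cu)=c^lQ_l(u)$. The map
$g\mapsto\log(g\exp(-g^{(0)}\be_0))$ from $G$ to $\fh$ is polynomial and commutes with dilations.
Its composition with $Q_l$ is therefore a linear combination of products of coordinates $g^\alpha$
of total weight $l$. By the shuffle identity, on signatures it is a linear combination of iterated
integrals of weight $l$. Since $\Xi_1^{(0)}=\Gamma_1^{(0)}=1$, Definition~\ref{def:cub} gives
$\E Q_l(\xi)=\E Q_l(\zeta)$ for $l\le m$. Insert \eqref{eq:Q} with $\eps=\sqrt s$ into
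\eqref{eq:U}.
\end{proof}

Regard the $V_i$ as differential operators, and put $V_\alpha=V_{i_1}\cdots V_{i_\ell}\,\mathrm{id}$.
Define the Taylor map
\[
\CT(x,g)=x+\sum_{0<\|\alpha\|\le N}g^\alpha V_\alpha(x),\qquad g\in G .
\]
Let $X^x$ denote the solution of \eqref{eq:sde} started at $x$. The following estimates are standard;
compare \cite[Proposition 2.1]{LV} and \cite[Chapter 10]{FV}.

\begin{lemma}[Taylor Estimates]\label{lem:taylor}
Assume A1. Uniformly in $x$, in $g,g'\in G$ and in $0<\tau=\eps^2\le T$:
\begin{enumerate}
\item[(a)] $|\CT(x,\delta_\eps g)-x|\le C\eps|g|$, and $\CT(\cdot,\delta_\eps g)$ is
$C|g|$-Lipschitz.
\item[(b)] Let $\eta$ be a continuous path in $\R^{d+1}$ of length at most $\Lambda$, where
$\Lambda\ge1$. The ODE driven by $(\eps^2\eta^0,\eps\eta^1,\dots,\eps\eta^d)$ from $x$ ends within
$C(\eps\Lambda)^{N+1}$ of $\CT(x,\delta_\eps S(\eta))$.
\item[(c)] $\E|X^x_\tau-\CT(x,\Gamma_\tau)|\le C\eps^{N+1}$.
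\item[(d)] $|\CT(\CT(x,\delta_\eps g),\delta_\eps g')-\CT(x,\delta_\eps(gg'))|
\le C\eps^{N+1}|g|^P|g'|^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from A1. For (b) and (c), iterate the chain rule. If $y$ denotes the solution, the
remainder is the sum of the iterated integrals with innermost integrand $V_\alpha(y_{u_1})$, over the
words $\alpha=(i_1,\dots,i_\ell)$ with $\|\alpha\|>N\ge\|(i_2,\dots,i_\ell)\|$. These words have
length at most $N+1$, so $V_\alpha$ is bounded with two bounded derivatives. In (b) each term is at
most $C\eps^{\|\alpha\|}\Lambda^{N+1}$. In (c), $V_\alpha(y_u)$ is a bounded It\^o process with
bounded coefficients. Conversion to It\^o integrals and the It\^o isometry bound each term in $L^2$
by $C\eps^{\|\alpha\|}$.

For (d), view $\log g$ as an element of the free step-$N$ nilpotent Lie algebra over $\R^{d+1}$. By
Chow's theorem and the equivalence of homogeneous norms \cite[Chapter 7]{FV}, $g=S(\eta)$ for a path
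of length at most $C(1+|\log g|)\le C|g|^N$. Choose $\eta'$ for $g'$ in the same way. The zeroth
coordinates of these paths are arbitrary, as (b) allows. Apply (b) to $\eta$, to $\eta'$ and to their
concatenation, and use the Lipschitz bound in (a). Both terms in (d) then lie within
$C\eps^{N+1}|g|^P|g'|^P$ of the endpoint of the ODE driven by the scaled concatenation.
\end{proof}

\subsection{Proofs}

\subsubsection{Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Continuous paths are dense in $L^1(\nu;\R^{d_x})$. By A2, $\CL$ extends to a $1$-Lipschitz function
on that space, so we may evaluate it on paths with jumps.

\medskip\noindent\textbf{Part 1: One exchange.}
Let $Z^j$ be the solution driven by the random cubature path on $[0,t_j]$ and by an independent
Brownian motion afterwards. Then $Z^0$ has the law of $X$, and $Z^k$ that of $\phi$. Fix $j$ and
write $a=t_{j-1}$, $s=s_j$. By summation over $j$, \eqref{eq:main} follows from
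\begin{equation}\label{eq:swap}
|\E\CL(Z^j)-\E\CL(Z^{j-1})|\le C\sqrt s\int_{(a,T]}\min\Bigl\{1,\frac s{t-a}\Bigr\}^{m/2}\nu(dt).
\end{equation}
We prove this conditionally on the first $j-1$ cubature choices. Both processes then follow one
deterministic path on $[0,a]$, which ends at some point $x$.

For $\tau>0$ and $y\in\R^{d_x}$, let $Z^{\tau,y}$ follow that path on $[0,a]$, stay at $x$ on
$(a,a+\tau)$, and solve the SDE from the value $y$ at time $a+\tau$ onwards. Put
\[
F_\tau(y)=\E\CL\bigl(Z^{\tau,y}|_{[0,T]}\bigr),\qquad \bar\nu=\nu((a,T]),\qquad
\rho(\tau)=\sqrt\tau\,\nu((a,a+\tau))+\tau^{(N+1)/2}\,\bar\nu ,
\]
where $\nu$ is extended by zero beyond $T$. Under A1 the usual SDE estimates give
$\E|X_t^y-y|\le C\sqrt t$ and $\E|X_t^y-X_t^{y'}|\le C|y-y'|$ for $t\le T$. Hence
\begin{equation}\label{eq:Flip}
|F_\tau(y)-F_\tau(y')|\le C\bar\nu\,|y-y'| .
\end{equation}
For $\tau\ge s$ define
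\[
\mathcal D(\tau)=\E F_\tau\bigl(\CT(x,\Xi_s\Gamma'_{\tau-s})\bigr)
-\E F_\tau\bigl(\CT(x,\Gamma_\tau)\bigr).
\]
If $\tau>T-a$, then $F_\tau$ is constant and $\mathcal D(\tau)=0$.

Let $Z$ be $Z^j$ or $Z^{j-1}$. Replacing $Z$ by $x$ on $(a,a+s)$ changes the expected loss by at most
$C\sqrt s\,\nu((a,a+s))$. By the Markov property the new expected loss is $\E F_s(Z_{a+s})$. Now
replace $Z_{a+s}$ by $\CT(x,\Xi_s)$ or $\CT(x,\Gamma_s)$ respectively.
Lemma~\ref{lem:taylor}(b),(c) and \eqref{eq:Flip} give
\begin{equation}\label{eq:base}
|\E\CL(Z^j)-\E\CL(Z^{j-1})-\mathcal D(s)|\le C\rho(s).
\end{equation}

\medskip\noindent\textbf{Part 2: Doubling the scale.}
Let $s\le\tau\le T-a$ and $\eps=\sqrt\tau$. Define
\[
\psi_\tau(g)=F_\tau(\CT(x,g))-\E F_{2\tau}(\CT(x,g\Gamma''_\tau)),\qquad g\in G .
\]
Chen's identity and the independence of Brownian increments give
\begin{equation}\label{eq:tele}
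\mathcal D(\tau)-\mathcal D(2\tau)=\E\psi_\tau(\Xi_s\Gamma'_{\tau-s})-\E\psi_\tau(\Gamma_\tau).
\end{equation}
We bound the size of $\psi_\tau$. Fix $g\in G$ and put $y=\CT(x,\delta_\eps g)$. Let $X^y$ be driven
by the Brownian motion whose signature is $\Gamma''$. By Lemma~\ref{lem:taylor}(a),
$\E|X^y_t-x|\le C\eps|g|$ for $t\le\tau$. Replacing $Z^{\tau,y}$ by $x$ on $[a+\tau,a+2\tau)$ and
using the Markov property, we get
\[
|F_\tau(y)-\E F_{2\tau}(X^y_\tau)|\le C\eps|g|\,\nu((a,a+2\tau)).
\]
Next apply Lemma~\ref{lem:taylor}(c), and (d) with $g'=\delta_{1/\eps}\Gamma''_\tau$, which has the
law of $\Gamma_1$. This gives
\[
\E\bigl|X_\tau^y-\CT(x,(\delta_\eps g)\Gamma''_\tau)\bigr|\le C\eps^{N+1}|g|^P .
\]
Together with \eqref{eq:Flip}, these two bounds show that
$|\psi_\tau(\delta_\eps g)|\le C\rho(2\tau)|g|^P$. Lemma~\ref{lem:smooth} applied to
\eqref{eq:tele} yields
\begin{equation}\label{eq:double}
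|\mathcal D(\tau)-\mathcal D(2\tau)|\le C(s/\tau)^{(m+1)/2}\rho(2\tau).
\end{equation}

\medskip\noindent\textbf{Part 3: Summing the scales.}
Let $\ell^*\ge1$ be the least integer with $2^{\ell^*}s>T-a$. Then $2^{\ell^*}s\le2T$ and
$\mathcal D(2^{\ell^*}s)=0$. By \eqref{eq:base}, \eqref{eq:double} and $N=m+1$, the left side of
\eqref{eq:swap} is at most a constant times
\[
\sum_{\ell=0}^{\ell^*}2^{-\ell(m+1)/2}\rho(2^\ell s)
=\sqrt s\int_{(a,T]}\sum_{\ell=0}^{\ell^*}2^{-\ell m/2}\,\mathbf 1\{t-a<2^\ell s\}\,\nu(dt)
+\bar\nu\,s^{(m+1)/2}\sum_{\ell=0}^{\ell^*}(2^\ell s)^{1/2}.
\]
The sum under the integral is at most $C\min\{1,s/(t-a)\}^{m/2}$. The last sum is at most
$C\sqrt T$, and
\[
s^{m/2}\le T^{m/2}\min\{1,s/(t-a)\}^{m/2}\qquad\text{for }t\in(a,T].
\]
This proves \eqref{eq:swap}, and hence \eqref{eq:main}.

\medskip\noindent\textbf{Part 4: The coupling.}
The couplings $\pi$ of the laws of $X$ and $\phi$ on $\CX$ form a convex, weakly compact set. With
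$C$ from \eqref{eq:main}, put $c_t(\pi)=\int|x_t-y_t|\,d\pi-C\kappa(t)$. This is affine in $\pi$.
It is weakly continuous because the marginals are fixed and integrable.

Let $A\subset[0,T]$ be finite and let $\nu$ be a probability measure on $A$. Apply
Kantorovich--Rubinstein duality to the joint laws at the times in the support of $\nu$, with norm
$\int|x_t|\,\nu(dt)$. Extend the optimal coupling to paths by conditional distributions. By
\eqref{eq:main}, this gives $\pi$ with $\int c_t(\pi)\,\nu(dt)\le0$. Since $\nu$ was arbitrary, the
minimax theorem gives a single $\pi$ with $c_t(\pi)\le0$ for all $t\in A$. The closed sets
$\{c_t\le0\}$, $t\in[0,T]$, thus have the finite intersection property, and so have a common point.
\end{proof}

\subsubsection{Corollary~\ref{cor:rates}}\label{pf:rates}

\begin{proof}
(a) Since $m\ge3$, we have $\int_0^\infty\min\{1,s/v\}^{m/2}dv\le3s$. Hence
$\int_0^T\kappa(t)\,dt\le3\sum_js_j^{3/2}$. On the graded mesh, the $i$th step from the right has
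length $Tk^{-\gamma}(i^\gamma-(i-1)^\gamma)\asymp Tk^{-\gamma}i^{\gamma-1}$. So
$\sum_js_j^{3/2}\asymp k^{-3\gamma/2}\sum_{i\le k}i^{3(\gamma-1)/2}$, which gives the three cases.

(b) The step with $t_{j-1}<t\le t_j$ contributes at most $\sqrt h$ to $\kappa(t)$. An earlier step
contributes at most
\[
\frac{s_j^2}{(t-t_{j-1})^{3/2}}\le\int_{t_{j-1}}^{t_j}\min\bigl\{(t-v)^{-1/2},\,h(t-v)^{-3/2}\bigr\}\,dv ,
\]
because $s_j\le\min\{t-t_{j-1},h\}$. These integrals sum to at most $4\sqrt h$. Thus
$\kappa\le5\sqrt h$.

(c) Fix $l\ge1$ and a block $[u_{l'-1},u_{l'}]$ with $l'\le l$. Let $\Delta'$ be its length and put
$R=u_l-u_{l'-1}$. For a step $j$ in the block,
$u_l-t_{j-1}\ge(R/\Delta')(u_{l'}-t_{j-1})$. The $i$th step from the right has
$s_j\le C\Delta'k_0^{-\gamma}i^{\gamma-1}$ and $u_{l'}-t_{j-1}=\Delta'(i/k_0)^\gamma$. So the block
contributes to $\kappa(u_l)$ at most
\[
C\sqrt{\Delta'}\,(\Delta'/R)^{m/2}\,k_0^{-\gamma/2}\sum_{i=1}^{k_0}i^{(\gamma-m-1)/2}
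\le C\sqrt{\Delta'}\,(\Delta'/R)^{m/2}\,\eps_\gamma(k_0).
\]
The sum of $\sqrt{\Delta'}(\Delta'/R)^{m/2}$ over $l'\le l$ is the function \eqref{eq:kappa} of the
partition $u_0,\dots,u_J$, evaluated at $u_l$. By the proof of (b) it is at most $5\sqrt\Delta$.
Finally, $\kappa(0)=0$.
\end{proof}

\subsubsection{Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
As in the lower bounds of \cite{DMR}, we use the distance to a finite-dimensional space. Let
$E\subset L^1[0,1]$ be spanned by the constant $1$ and the coordinates $\omega_l^i$ of the cubature
paths. It is closed and consists of continuous functions of bounded variation. Hence
$c_0=\E\dist_{L^1}(B^1|_{[0,1]},E)>0$.

Let $E_j$ be the space of $\R^{d_x}$-valued functions on $[t_{j-1},t_j]$ whose coordinates lie in $E$
after the affine change of time. The loss
\[
\CL(x)=\sum_j\dist_{L^1}\bigl(x|_{[t_{j-1},t_j]},E_j\bigr)
\]
satisfies A2 with $\nu=dt$. On step $j$, with $y=\phi_z(t_{j-1})$, the path $\phi_z$ is uniformly
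within $Cs_j$ of $y+\sum_{i\ge1}V_i(y)(\omega_z^i(t)-\omega_z^i(t_{j-1}))$. This function belongs to
$E_j$. Therefore $\Phi_\CL\le C\sum_js_j^2$.

Similarly, with $y=X_{t_{j-1}}$, the value $X_t$ differs from
$y+\sum_{i\ge1}V_i(y)(B^i_t-B^i_{t_{j-1}})$ by at most $Cs_j$ in mean. By assumption, some row of the
matrix $(V_1(y),\dots,V_d(y))$ has norm at least a constant $c_1>0$. Given $y$, that coordinate is a
constant plus a scalar Brownian motion multiplied by at least $c_1$. Brownian scaling gives
\[
\E\CL(X)\ge c_0c_1\sum_js_j^{3/2}-C\sum_js_j^2 .
\]
Since $\sum_js_j^2\le\sqrt h\sum_js_j^{3/2}$, the first inequality of the theorem holds for small
$h$. The second is Jensen's inequality.
\end{proof}

\subsubsection{Theorem~\ref{thm:rec}}\label{pf:rec}

\begin{proof}
\textbf{Part 1: Regularity in the parameter.} We show that
\begin{equation}\label{eq:K}
\sum_z\lambda_z[f_z]_r\le K
\end{equation}
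with $K$ independent of the partition. Let $y_j=\phi^\theta(t_j)$ and $\xi_j^i=\omega^i_{z_j}(1)$ for
$i\ge1$. Under the weights $\lambda_z$, the vectors $\xi_j$ are independent, bounded and centred. We
have
\[
y_j=y_{j-1}+\sqrt{s_j}\sum_{i=1}^d\xi_j^iV_i^\theta(y_{j-1})+s_jR_j(\theta,y_{j-1}).
\]
Here $s_jR_j$ is the integral of $V_0^\theta$ along the step, plus the double integrals of
$(DV_i^\theta)V_{i'}^\theta$ against $d\omega_z^{i'}d\omega_z^i$ for $i\ge1$ and $i'\ge0$. These
integrators have total mass $O(s_j)$.

During a step started at $y$, the solution stays within a constant of $y$. Its derivatives in
$(\theta,y)$ solve linear equations with the bounded coefficients $DV_i^\theta$, forced by
lower-order terms. By induction, B1 and Gronwall's inequality, they grow at most polynomially in $y$,
and the first derivative in $y$ is bounded. Consequently each $F\in\{V_i,R_j\}$ is bounded, has
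bounded $D_yF$, and has all derivatives of polynomial growth in $y$. These bounds are uniform in $j$
and in the partition.

For a multi-index $\beta\ne0$, the chain rule writes $\partial_\theta^\beta[F(\theta,y_{j-1})]$ as
$D_yF\,\partial_\theta^\beta y_{j-1}$ plus terms bounded by a polynomial in the
$|\partial_\theta^{\beta'}y_{j-1}|$ with $0\le|\beta'|<|\beta|$. Fix $P\ge2$ and put
$A_j=\E\max_{j'\le j}|\partial_\theta^\beta y_{j'}|^P$. Differentiate the recursion. The terms
containing $\sqrt{s_j}\,\xi_j^i$ are martingale differences. If all moments of the lower-order
derivatives are bounded, the Burkholder and H\"older inequalities give
\[
A_j\le C+C\sum_{j'\le j}s_{j'}A_{j'-1},
\]
and hence $A_k\le C$. For $\beta=0$ the same bound holds because $V_i$ and $R_j$ are bounded.
Induction on $|\beta|$, with the bounds within a step, now gives
$\sup_\theta\E\|\partial_\theta^\beta\phi^\theta\|_\infty^P\le C$ for all $\beta$ and $P$. Sobolev's
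embedding $W^{1,P}(\Theta)\subset C(\Theta)$ for $P>p$ moves the supremum over $\theta$ inside the
expectation. Finally, B2 and the chain rule give
\[
[f_z]_r\le C\Bigl(1+\max_{1\le|\beta|\le r}\sup_\theta\|\partial_\theta^\beta\phi_z^\theta\|_\infty\Bigr)^r,
\]
which proves \eqref{eq:K}.

\medskip\noindent\textbf{Part 2: The upper bound.}
Consider one round of Algorithm~\ref{alg}. Since $|I|\ge64D$, we have $\ell_0\ge0$. Maximality of
$\ell_0$ gives $2^{-\ell_0}\le C\hat n^{-1/p}$. Lemma~\ref{lem:LM} applies because
\[
2+D2^{\ell_0p}+\sum_{\ell>\ell_0}D2^{\ell p}e^{-(p+1)(\ell-\ell_0)}
\le2+2D2^{\ell_0p}\le|I|/16 .
\]
The new weights are nonnegative. The first two constraints preserve $\sum_z\lambda_z=1$ and
\eqref{eq:K}. At least $\hat n/8$ weights become zero.

By \eqref{eq:K} and the choice of $I$, we have $\lambda_z[f_z]_r\le2K/\hat n$ for $z\in I$. Taylor's
theorem gives $\|f-\Pi_\ell f\|_\infty\le C2^{-\ell r}[f]_r$. So each vector of level $\ell>\ell_0$
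has Euclidean norm at most $CK\hat n^{-1/2}2^{-\ell r}$. The round changes $\sum_z\lambda_zf_z$ by
$f=\sum_{z\in I}x_z\lambda_zf_z$. A piecewise polynomial of level $\ell$ and degree at most $r-1$ is
bounded by $C$ times its largest absolute value on $\CN_\ell$. The constraints therefore give
$\Pi_{\ell_0}f=0$ and
\[
\|f\|_\infty\le\sum_{\ell>\ell_0}\|(\Pi_\ell-\Pi_{\ell-1})f\|_\infty
\le CK\hat n^{-1/2}\sum_{\ell>\ell_0}\sqrt{\ell-\ell_0}\;2^{-\ell r}\le CK\hat n^{-1/2-r/p}.
\]
Read backwards from the last round, the values of $\hat n$ exceed $n,\frac87n,(\frac87)^2n,\dots$.
The total change is thus at most $CKn^{-1/2-r/p}$. By Corollary~\ref{cor:rates}(b), the error before
recombination is at most $Ck^{-1/2}\le Cn^{-1/2-r/p}$. This proves (a).

\medskip\noindent\textbf{Part 3: The lower bound.}
We use the classical Fej\'er kernel argument for exponential sums; see \cite{Mont}. Write
$e(v)=\exp(2\pi\sqrt{-1}\,v)$. The vector $\bar B=T^{-1}\int_0^TB_t\,dt\in\R^p$ is a nondegenerate
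Gaussian, so
\[
1\le C_0:=\sum_{i\in\mathbb Z^p}|\E e(i\cdot\bar B)|^2<\infty .
\]
Let $J$ be the least positive integer with $J^p\ge4C_0n$, and let
$\mathcal I=\{i\in\mathbb Z^p:|i|_\infty<J\}$. Split $\Theta$ into $(2J-1)^p$ equal cubes, with
centres $\theta_i$ for $i\in\mathcal I$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^p$ with
$\chi(0)=1$. Define
\[
F(\theta,y)=J^{-r}\sum_{i\in\mathcal I}\chi\bigl((2J-1)(\theta-\theta_i)\bigr)
\bigl(\cos(2\pi i\cdot y)+\sin(2\pi i\cdot y)\bigr),\qquad
\CL(x)=c_2\,F\Bigl(\frac1T\int_0^Tx_t\,dt\Bigr).
\]
The summands have disjoint supports, so the derivatives of $F$ up to order $r$ are bounded
independently of $J$. For a small $c_2=c_2(p,r,T)>0$, the loss satisfies A2 and B2 as required.

Take any $n$ driving paths, started at zero, and convex weights $\lambda_z$. Let $y_z\in\R^p$ be the
time average of the spatial part of the $z$th path, and put
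\[
\Delta_i=\sum_z\lambda_ze(i\cdot y_z)-\E e(i\cdot\bar B).
\]
The error at $\theta_i$ is $c_2J^{-r}|\operatorname{Re}\Delta_i+\operatorname{Im}\Delta_i|$. Since
$\Delta_{-i}=\overline{\Delta_i}$, the larger of the errors at $\theta_i$ and $\theta_{-i}$ is at
least $c_2J^{-r}|\Delta_i|$.

Let $w_i=\prod_{l=1}^p(1-|i_l|/J)$. The Fej\'er kernel $\sum_{i\in\mathcal I}w_ie(i\cdot y)$ is
nonnegative, and its value at $y=0$ is $\sum_iw_i=J^p$. Expanding the square and keeping the diagonal
terms gives
\[
\sum_{i\in\mathcal I}w_i\Bigl|\sum_z\lambda_ze(i\cdot y_z)\Bigr|^2\ge J^p\sum_z\lambda_z^2\ge J^p/n .
\]
By the triangle inequality in $\ell^2(w)$ and the choice of $J$,
\[
J^{p/2}\max_{i\in\mathcal I}|\Delta_i|\ge(J^p/n)^{1/2}-C_0^{1/2}\ge\tfrac12(J^p/n)^{1/2}.
\]
So the error at some $\theta_i$ is at least $\frac12c_2J^{-r}n^{-1/2}$. Since $J\le Cn^{1/p}$, this
proves (b).
\end{proof}

\end{document}
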